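\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\allowdisplaybreaks

\title{The Share Rate Region of Quantum Secret Sharing\\ for Conjunctions of Classical--Quantum Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the share sizes needed to share a quantum secret when some shares are classical and the others are quantum. Sun determined the optimal share rate region for twin threshold access structures and for at most two classical and two quantum shares. We determine it for conjunctions of conditions on any number of disjoint blocks of shares. Each condition must have an ideal classical scheme. It must also either depend only on the numbers of classical and quantum shares present, or be met by the classical shares of its block alone while each quantum share completes some forbidden set of classical shares. This class contains Sun's cases and every conjunction of thresholds on disjoint blocks, with any placement of the classical shares. Besides the bounds of $2$ digits per classical share and $1$ qudit per quantum share, the region has one condition, which compares the spare room in some quantum shares with the shortfall in others. Among conjunctions of conditions that depend only on share counts, we also characterize those that attain all the individual bounds at once. The converse uses weak monotonicity, and the schemes use CSS codes built jointly across blocks from Reed--Solomon and staircase codes.
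\end{abstract}

\section{Introduction}

What does it cost to make a quantum share replaceable? Suppose that recovering a quantum secret takes a quantum share $Q_1$ together with one share from each of $p$ disjoint pairs, and that all other sets must learn nothing. Suppose also that every quantum share in a pair is only as large as the secret. When $p=1$ and the pair has one classical and one quantum share, Sun \cite{Sun} showed that $Q_1$ must be twice as large as the secret, and that superdense coding \cite{BW} attains this. For general $p$, the answer turns out to depend on the kinds of shares in the pairs. If every pair has one classical and one quantum share, then the optimal size of $Q_1$ is $p+1$ times that of the secret. If every pair has two quantum shares, then twice the size of the secret is optimal for every $p\geq 1$. Both facts are instances of the rate region found in this work.

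\subsection{Quantum Secret Sharing}

Quantum secret sharing \cite{HBB,CGL} distributes a quantum state so that qualified sets of shares can recover it and the remaining sets learn nothing. Gottesman \cite{Gottesman} and Smith \cite{Smith} treated general access structures with quantum shares. Sarvepalli and Raussendorf \cite{SR} obtained shares as small as the secret from representable identically self-dual matroids. Classical shares were brought in through encryption by Nascimento, Mueller-Quade and Imai \cite{NMI}, and were studied further in \cite{SS,FG}. The recent helper schemes of \cite{Helper} have a distinguished share like $Q_1$ above, but they are pure state encodings in which the other shares together do not form a forbidden set.

The closest work is that of Sun \cite{Sun}, whose model we adopt. He proved that a scheme exists exactly when every two qualified sets have a common quantum share. He also found the optimal share rate region in two settings. One is the twin threshold structure, which asks for $K_1$ of the $N_1$ classical shares and $K_2>N_2/2$ of the $N_2$ quantum shares. There, $2$ digits per classical share and $1$ qudit per quantum share are optimal for each qudit of the secret. The other is $N_1,N_2\leq 2$, where a trade-off between the two quantum shares can appear.

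Our main result, Theorem \ref{thm:main}, contains both of these rate regions. It applies to conjunctions of any number of blocks of two kinds, called quasi-threshold and simple, which are defined in Section \ref{sec:problem}. Every threshold on a mixture of classical and quantum shares is a quasi-threshold block. A block need not satisfy the no-cloning condition by itself, and the theorem gives the exact price that the other blocks pay for it. Theorem \ref{thm:two} extends Sun's region for $N_2\leq 2$ to any number of classical shares, provided that the access structure has an ideal classical scheme. Theorem \ref{thm:box} identifies the conjunctions of symmetric blocks whose region equals the twin threshold region. We do not determine the region for arbitrary access structures.

Several tools are taken from earlier work. The individual share bounds and the use of superdense coding for key shares are from \cite{Sun}. Passing from linear secret sharing to CSS codes \cite{CS,Steane} is standard \cite{Smith,SJ}. The classical theory of quasi-threshold structures is due to Padr\'o and S\'aez \cite{PS}. Staircase codes were designed to reduce the download in secret reconstruction \cite{HLKB,BE}, and were used for that purpose in the quantum setting in \cite{Senthoor}. The new steps here are a converse bound that couples many blocks, and a code in which one extra unit of rate serves many blocks at once (Lemma \ref{lem:joint}).

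\section{Problem Statement}\label{sec:problem}

The secret $Q_0$ has $\lambda_0$ qudits of dimension $q$ and forms a maximally entangled state with a reference $R$. A scheme is a completely positive trace-preserving (CPTP) map from $Q_0$ to classical shares $\cY=\{Y_1,\dots,Y_{N_1}\}$ and quantum shares $Q_1,\dots,Q_{N_2}$. Share $Y_i$ has $\lambda_i^Y$ $q$-ary digits and share $Q_j$ has $\lambda_j^Q$ qudits. We write $Q_{\cJ}=\{Q_j:j\in\cJ\}$ and $x^+=\max(x,0)$. Entropies are in $q$-ary units and refer to the joint state of $R$ and the shares.

The access structure $\mathcal{A}$ is an upward closed family of nonempty sets of shares, called \emph{qualified}. All other sets are \emph{forbidden}. We assume throughout that every share lies in some minimal qualified set. A scheme must satisfy the decoding and security constraints \cite{Imai,Sun}
\begin{equation}
I(R;D)=2\lambda_0\quad\text{for } D\in\mathcal{A},\qquad I(R;S)=0\quad\text{for } S\notin\mathcal{A}. \label{eq:def}
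\end{equation}
Its share rates are $R_i^Y=\lambda_i^Y/\lambda_0$ and $R_j^Q=\lambda_j^Q/\lambda_0$. The optimal region $\mathcal{R}^*$ is the closure of the set of tuples that are componentwise at least the rates of some scheme, over all $\lambda_0$ and $q$.

A share \emph{completes} a set $S$ if $S$ is forbidden and becomes qualified when the share is added. An access structure is \emph{ideal} if it has a perfect classical secret sharing scheme, linear or not, in which the secret ranges over a finite alphabet of size at least $2$ and all shares take values in that alphabet.

We call $\mathcal{A}$ a \emph{conjunction} of blocks $1,\dots,T$ if the shares are partitioned into sets $P_1,\dots,P_T$, with access structures $\mathcal{A}_1,\dots,\mathcal{A}_T$, such that
\begin{equation}
\mathcal{A}=\{D: D\cap P_t\in\mathcal{A}_t\text{ for all } t\}.
\end{equation}
Block $t$ has classical shares $\cY_t$ and quantum shares $Q_{\cN_t}$, and we set $n_t=|\cN_t|$. A block is \emph{symmetric} if whether a set is qualified in it depends only on the profile $(a,b)$ of the set, that is, on its numbers of classical and quantum shares. The minimal qualified profiles are the \emph{corners}
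\[
(a_0,b_0),\dots,(a_\delta,b_\delta),\qquad a_0<\dots<a_\delta,\quad b_0>\dots>b_\delta .
\]
We consider two kinds of blocks, and attach an integer $k_t\geq 0$ to each.
\begin{itemize}
\item A \emph{quasi-threshold} block is a symmetric block in which, for $0\leq i<\delta$,
\begin{equation}
a_{i+1}=a_i+1\ \text{ unless } a_i=0,\qquad b_{i+1}=b_i-1\ \text{ unless } b_{i+1}=0. \label{eq:quasi}
\end{equation}
We set $k_t=b_0-\delta$. These are exactly the ideal symmetric blocks \cite{PS}. For example, the condition ``any $K$ shares of the block'' is quasi-threshold, with $k_t=(K-|\cY_t|)^+$.
\item A \emph{simple} block is an ideal block in which $\cY_t$ is qualified and every quantum share completes some subset of $\cY_t$. No symmetry is required. We set $k_t=0$.
\end{itemize}
The two values of $k_t$ agree for a block of both kinds.

\section{Results}

Call a quasi-threshold or simple block a \emph{key} block if $\cY_t$ is qualified in it. Any other such block is quasi-threshold, and $k_t=b_\delta\geq1$ is the least number of quantum shares in a qualified set of the block. Call it a \emph{core} block if $2k_t>n_t$ and a \emph{minority} block if $2k_t\leq n_t$. Define
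\begin{equation}
\nu_t=(n_t-2k_t)^+,\qquad \mathcal{R}_0=\big\{(R^Y_1,\dots,R^Y_{N_1},R^Q_1,\dots,R^Q_{N_2}): R_i^Y\geq2,\ R_j^Q\geq1\text{ for all } i,j\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\mathcal{A}$ be a conjunction of blocks, each of which is quasi-threshold or simple. If there is no core block, then $\mathcal{R}^*=\emptyset$. Otherwise $\mathcal{R}^*$ consists of the tuples in $\mathcal{R}_0$ that satisfy
\begin{equation}
\sum_{j\in\cI}\big(R_j^Q-1\big)\ \geq\ \sum_{j\in\cJ}\big(2-R_j^Q\big) \label{eq:main}
\end{equation}
for all sets $\cI,\cJ$ of the following form.
\begin{itemize}
\item $\cI$ consists of exactly $2k_t-n_t$ indices from $\cN_t$ for each core block $t$.
\item $\cJ$ consists of at most $\nu_t$ indices from $\cN_t$ for each non-core block $t$, except that one minority block may contribute $\nu_t+1$ indices.
\end{itemize}
\end{theorem}

Section \ref{sec:main} proves Theorem \ref{thm:main}. The inequalities (\ref{eq:main}) can be checked by sorting. For a non-core block $t$, list the shortfalls $\sigma_j=(2-R_j^Q)^+$, $j\in\cN_t$, as $\sigma_{t,1}\geq\sigma_{t,2}\geq\cdots$. Then (\ref{eq:main}) holds for all $\cI,\cJ$ if and only if $\Gamma\geq\Delta$, where
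\begin{align}
\Gamma&=\sum_{t\text{ core}}\big(\text{sum of the } 2k_t-n_t\text{ smallest values of } R_j^Q-1,\ j\in\cN_t\big), \label{eq:supply}\\
\Delta&=\sum_{t\text{ non-core}}\ \sum_{i=1}^{\nu_t}\sigma_{t,i}\ +\max_{t\text{ minority}}\sigma_{t,\nu_t+1}, \label{eq:demand}
\end{align}
and an empty maximum is $0$. Each term of $\Gamma$ has the form of the quantum Singleton bound for storage nodes of unequal sizes (compare \cite{SJ}). The maximum in $\Delta$ accounts for the opening example. A mixed pair is a key block with $\nu_t=1$, whereas a quantum pair is a minority block with $\nu_t=0$.

A twin threshold structure is the conjunction of a purely classical block and a core block. Hence $\Delta=0$ and $\mathcal{R}^*=\mathcal{R}_0$, which is Theorem 2 of \cite{Sun}. For an example without classical shares, let a qualified set consist of $Q_1$ and at least $k$ of $n\geq 2k$ further quantum shares, where $k\geq1$. The region is given by $R_j^Q\geq1$ and
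\[
R_1^Q+\sum_{j\in\cJ}R_j^Q\geq 2|\cJ|+1\qquad\text{for all }\cJ\subset\{2,\dots,n+1\}\text{ with }|\cJ|\leq n-2k+1 .
\]

With at most two quantum shares, every feasible ideal access structure falls under Theorem \ref{thm:main}.

\begin{theorem}\label{thm:two}
Let $N_1$ be arbitrary and $N_2\leq2$. Suppose that $\mathcal{A}$ is ideal and that every two qualified sets have a common quantum share. If every qualified set contains all the quantum shares, then $\mathcal{R}^*=\mathcal{R}_0$. Otherwise $N_2=2$ and $\mathcal{R}^*$ consists of the tuples in $\mathcal{R}_0$ with $R_1^Q+R_2^Q\geq3$.
\end{theorem}

Section \ref{sec:two} proves Theorem \ref{thm:two}. The six access structures in Theorems 3 and 4 of \cite{Sun} are compositions of thresholds in which each share occurs once. They are therefore ideal, and those two theorems are special cases.

Our last result shows how far the twin threshold region extends among conjunctions of symmetric blocks, ideal or not.

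\begin{theorem}\label{thm:box}
Let $\mathcal{A}$ be a conjunction of symmetric blocks. Then $\mathcal{R}^*=\mathcal{R}_0$ if and only if all blocks are quasi-threshold, there is a core block, there is no minority block, and $n_t\leq2k_t$ for every key block. If some block is not quasi-threshold, then every scheme satisfies
\begin{equation}
R_i^Y+2R_j^Q\geq6\qquad\text{for all } Y_i,Q_j\text{ in that block}. \label{eq:gap}
\end{equation}
\end{theorem}

Section \ref{sec:box} proves Theorem \ref{thm:box}. For example, take a twin threshold structure and add the requirement of at least $K\leq N_1+N_2$ shares in total. The result is a single core block, so the added requirement costs nothing in share size.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

A non-core block has two qualified sets with no common quantum share. If there is no core block, then the same is true of $\mathcal{A}$, and $\mathcal{R}^*=\emptyset$ by the feasibility criterion \cite[Theorem 1]{Sun} recalled in the introduction. From now on we assume that a core block exists.

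\subsection{Converse}

We use strong subadditivity and the following standard facts \cite{Wilde}. For disjoint collections $A,B$ of other systems,
\begin{equation}
I(Y_i;A\mid B)\leq\lambda_i^Y,\qquad I(Q_j;A\mid B)\leq2\lambda_j^Q,\qquad H(Q_j\mid B)\leq\lambda_j^Q. \label{eq:dim}
\end{equation}
For disjoint $A,B,B'\subset\{R,Q_1,\dots,Q_{N_2}\}$, weak monotonicity applied for each value of $\cY$ gives
\begin{equation}
H(A\mid\cY,B)+H(A\mid\cY,B')\geq0. \label{eq:wm}
\end{equation}
For disjoint sets of shares $A,B$, the constraints (\ref{eq:def}) give
\begin{equation}
I(R;A\mid B)=\begin{cases}2\lambda_0&\text{if } B\text{ is forbidden and } A\cup B\text{ is qualified},\\ 0&\text{otherwise}.\end{cases} \label{eq:jump}
\end{equation}
Every share completes some set, so (\ref{eq:dim}) and (\ref{eq:jump}) give $\mathcal{R}^*\subset\mathcal{R}_0$, as in \cite{Sun}. Moreover, if $Q_j\notin B$ completes a subset $S$ of $B$, then
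\begin{equation}
H(Q_j\mid B,R)\leq H(Q_j\mid S,R)=H(Q_j\mid S)-2\lambda_0\leq\lambda_j^Q-2\lambda_0. \label{eq:pivot}
\end{equation}

Fix $\cI$ and $\cJ$ as in the theorem. Call a minority block \emph{exceptional} if it contributes $\nu_t+1$ indices to $\cJ$. Choose disjoint sets $E,E'$ of quantum shares outside $Q_{\cI\cup\cJ}$, taking the following numbers of shares from block $t$.
\[
\begin{array}{l|cc}
\text{block } t&E&E'\\ \hline
\text{core}&n_t-k_t&n_t-k_t\\
\text{minority, exceptional}&k_t-1&k_t\\
\text{minority, not exceptional}&k_t&k_t\\
\text{key, }\cJ\cap\cN_t\neq\emptyset&k_t&k_t\\
\text{key, }\cJ\cap\cN_t=\emptyset&0&0
\end{array}
\]
The size conditions on $\cI$ and $\cJ$ leave enough shares for this choice. In the fourth row, note that $\nu_t\geq1$ forces $\nu_t=n_t-2k_t$. Set
\[
W=\cY\cup Q_{\cI}\cup E,\qquad W'=\cY\cup Q_{\cI}\cup E'.
\]
Then $W'$ is qualified, and $W$ is qualified in every block that is not exceptional.

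For $j\in\cJ\cap\cN_t$, the share $Q_j$ completes a subset of $W\cap P_t$ with respect to $\mathcal{A}_t$. In a minority block, take $\cY_t$ and $k_t-1$ shares of $E\cap P_t$. In a simple block, take the subset of $\cY_t$ given by the definition. In a quasi-threshold key block we have $b_0>0=b_\delta$, so $\delta\geq1$ and $(a_{\delta-1},k_t+1)$ is a corner. There, take $a_{\delta-1}$ classical shares and the $k_t$ shares of $E\cap P_t$. The same statement holds for $W'$, with $E'$ in place of $E$.

Order $\cJ$ so that its first index lies in the exceptional block, if there is one. Adding this first share to $W$ makes the exceptional block qualified. Hence each $Q_j$, $j\in\cJ$, completes with respect to $\mathcal{A}$ a subset of the union of $W$ and the earlier shares of $Q_{\cJ}$. The same is true for $W'$. The chain rule and (\ref{eq:pivot}) give
\begin{align}
H(Q_{\cJ}\mid W,R)&\leq\sum_{j\in\cJ}(\lambda_j^Q-2\lambda_0), \label{eq:c1}\\
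H(Q_{\cJ}\mid W')=H(Q_{\cJ}\mid W',R)&\leq\sum_{j\in\cJ}(\lambda_j^Q-2\lambda_0), \label{eq:c2}
\end{align}
where the equality holds by (\ref{eq:jump}) because $W'$ is qualified.

Next we bound the correlation between $Q_{\cI}$ and $Q_{\cJ}$. The qualified set $W'\cup Q_{\cJ}$ has exactly $k_t$ quantum shares in each core block $t$. So for $j\in\cI$, the share $Q_j$ completes $S_j=(W'\cup Q_{\cJ})\setminus\{Q_j\}$, and
\[
I(Q_j;S_j)=I(Q_j;S_j,R)-I(Q_j;R\mid S_j)\leq2\lambda_j^Q-2\lambda_0 .
\]
By the chain rule and strong subadditivity,
\begin{equation}
I(Q_{\cI};Q_{\cJ}\mid\cY,E')=\sum_{j\in\cI}I\big(Q_j;Q_{\cJ}\mid\cY,E',Q_{\{l\in\cI:\,l<j\}}\big)\leq\sum_{j\in\cI}I(Q_j;S_j)\leq2\sum_{j\in\cI}(\lambda_j^Q-\lambda_0). \label{eq:c3}
\end{equation}
Combining (\ref{eq:wm}) with (\ref{eq:c1}), (\ref{eq:c2}) and (\ref{eq:c3}), we obtain
\begin{align*}
0&\leq H(Q_{\cJ}\mid\cY,Q_{\cI},E,R)+H(Q_{\cJ}\mid\cY,E')\\
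&=H(Q_{\cJ}\mid W,R)+H(Q_{\cJ}\mid W')+I(Q_{\cI};Q_{\cJ}\mid\cY,E')\\
&\leq2\sum_{j\in\cJ}(\lambda_j^Q-2\lambda_0)+2\sum_{j\in\cI}(\lambda_j^Q-\lambda_0).
\end{align*}
Dividing by $2\lambda_0$ gives (\ref{eq:main}).

\subsection{Achievability}

Fix a prime $q$ that is sufficiently large in terms of $N_1+N_2$, and put $e_t=n_t-k_t$. A \emph{carrier} is a subset $\cU\subset\cN_t$ of a core block $t$ with $m_{\cU}=|\cU|-2e_t\geq1$. For instance, $\cN_t$ itself is a carrier. A qualified set misses at most $e_t$ shares of $Q_{\cU}$.

An \emph{assisted scheme} has one more quantum output $G$, called the \emph{pool}, which is given to every set of shares. That is, $I(R;D,G)$ equals $2\lambda_0$ for qualified $D$ and $0$ for forbidden $D$. The pool rate is the number of qudits in $G$ divided by $\lambda_0$. In this subsection, ``achievable'' allows limits of schemes with our fixed $q$. Mutual information is additive under tensor products, so the achievable tuples form a convex set, with or without a pool.

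\paragraph{Storing the pool and adding blocks by encryption:}
Part (b) of the next lemma is the method of \cite{NMI}, with superdense coding used as in \cite{Sun}.

\begin{lemma}\label{lem:ops}
Suppose that a rate tuple is achievable with pool rate $h$ for the conjunction of some of the blocks.
\begin{enumerate}
\item[(a)] Let $\cU$ be a carrier in one of these blocks. The pool can be removed by adding $h/m_{\cU}$ to the rate of each share in $Q_{\cU}$.
\item[(b)] Let $t$ be a further ideal block and let $\mathcal{L}\subset\cN_t$. Block $t$ can be added to the conjunction, with rate $1$ for the shares in $Q_{\mathcal{L}}$ and rate $2$ for its other shares. The pool rate becomes $h+|\mathcal{L}|$ and the other rates do not change.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\cU$ lie in block $t$. Quantum codes $[[n,n-2e,e+1]]_q$, which correct $e$ erasures, exist for $3\leq n\leq q$ and $0\leq 2e<n$ \cite{GBR}, and trivially for $e=0$. After repeating the scheme $m_{\cU}$ times, encode $G$ into $Q_{\cU}$ with such a code, where $n=|\cU|$ and $e=e_t$. A qualified set recovers $G$. What a forbidden set receives is the output of a channel applied to $G$, so it learns nothing.

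(b) Repeat the scheme so that $\lambda_0$ is large. Before encoding, apply to $Q_0$ the Pauli operator indexed by a uniform key $\kappa\in\F^{2\lambda_0}$ \cite{AMTW}. Write $\kappa$ as a string over the alphabet of the ideal scheme of block $t$ and share its symbols independently. Each resulting value fits in $2\lambda'$ digits, where $\lambda'=\lambda_0+O(1)$. Shares outside $Q_{\mathcal{L}}$ store their values directly. A share in $Q_{\mathcal{L}}$ gets one half of $\lambda'$ maximally entangled pairs, acted on by the Pauli operator indexed by its value. The other half goes to the pool.

Matching halves determine the value, and an unmatched half is maximally mixed for every value. So a set $D$ holding the pool obtains exactly the values of $D\cap P_t$. If $D$ is qualified, it recovers $\kappa$ and the encrypted secret. If $D\cap P_t$ is forbidden, these values are independent of $\kappa$, and averaging over $\kappa$ decouples $R$ from the encrypted secret. Finally, suppose that $D$ is forbidden in one of the original blocks. For fixed $\kappa$, the encryption is equivalent to a unitary on $R$. So $R$ is maximally mixed and decoupled from $D$ and the pool for every $\kappa$.
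\end{proof}

\paragraph{From linear algebra to schemes:}
Consider vectors $u$ with a component in $\F^m$ for $R$ and for each classical share, a component in $\F^{\lambda_j^Q}$ for each $Q_j$, and possibly a component for $G$ with one coordinate per qudit. For a subspace $V$ of such vectors and a set of shares $D$, let $V[D]$ consist of the vectors in $V$ that vanish at all shares outside $D$. We call $V$ a \emph{check space} if the set of $R$-components of $V[D]$ is $\F^m$ for qualified $D$ and $\{0\}$ for forbidden $D$.

\begin{lemma}\label{lem:css}
Let $V,V'$ be check spaces such that
\begin{equation}
u_R\cdot u'_R+\sum_j u_{Q_j}\cdot u'_{Q_j}+u_G\cdot u'_G=0\qquad\text{for all } u\in V,\ u'\in V'. \label{eq:orth}
\end{equation}
Then there is an assisted scheme with $\lambda_0=m$, with $\lambda_i^Y=2m$ for all $i$, and with the given sizes of the quantum shares and the pool.
\end{lemma}

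\begin{proof}
Write $X(\cdot),Z(\cdot)$ for the Pauli shift and phase operators. View each $Y_i$ as two registers of $m$ qudits. Let $O(u,u')$ act as $X(u_A)Z(u'_A)$ on each $A\in\{R,Q_1,\dots,Q_{N_2},G\}$ and as $Z(u_{Y_i})\otimes Z(u'_{Y_i})$ on $Y_i$. By (\ref{eq:orth}), $O$ is a representation of the additive group $V\times V'$, and $O(u,u')$ is traceless unless $u=u'=0$. If $L$ is the total number of qudits, then
\[
\rho=q^{-L}\sum_{u\in V,\,u'\in V'}O(u,u')
\]
is a multiple of a projector and has unit trace. It is classical on $\cY$.

The marginal of $\rho$ on a collection $A$ of systems has the same form, with the sum restricted to the subspaces $V_A,V'_A$ of vectors supported on $A$. If $A$ has $L_A$ qudits, then
\[
H(A)=L_A-\dim V_A-\dim V'_A .
\]
Since the empty set is forbidden, $H(R)=m$. Thus $R$ is maximally mixed, and $\rho$ is the Choi state of a CPTP map on $Q_0$. The entropy formula also shows that $I(R;D,G)$ is the sum of the dimensions of the projections of $V[D]$ and $V'[D]$ to $R$. This is $2m$ for qualified $D$ and $0$ for forbidden $D$.
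\end{proof}

\paragraph{A check space for one block:}
Fix a quasi-threshold block with $n\geq1$ quantum shares, and omit the index $t$. We use two spaces $\mathcal{F}$ of polynomial vectors $f=(f_1,\dots,f_m)$ over $\F$, each with a linear map $s(f)=(s_1,\dots,s_m)$.
\begin{itemize}
\item In the \emph{plain} space, $\deg f_l\leq e$ and $s_l$ is the coefficient of $x^e$ in $f_l$, for every $l$.
\item In the \emph{staircase} space \cite{HLKB,BE}, the same holds for $l\geq2$. The first polynomial has $\deg f_1<e+m$, and its coefficients of $x^e,\dots,x^{e+m-1}$ are $s_1,\dots,s_m$.
\end{itemize}
Both spaces have dimension $(e+1)m$. In both,
\begin{equation}
\text{any } e+1\text{ of the symbols } s(f)\text{ and } f(\alpha),\ \alpha\in\F,\text{ determine } f. \label{eq:mds}
\end{equation}
Indeed, if $s(f)=0$, then every $f_l$ has degree less than $e$, so $e$ zeros force $f=0$. If $f$ has $e+1$ zeros, then $f_2=\dots=f_m=0$. Hence $s_2=\dots=s_m=0$, so $\deg f_1\leq e$ and $f_1=0$.

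The next lemma attaches the classical shares in general position, following the idea of \cite{PS}, while keeping control of the quantum components.

\begin{lemma}\label{lem:block}
Let $1\leq m\leq N_2$, let $\mathcal{F}$ be either space, and let $\alpha_j\in\F$, $j\in\cN$, be distinct. The block has a check space, with no pool and with all components in $\F^m$, that has the following property. For each of its vectors $u$ there is a unique $f\in\mathcal{F}$ such that
\begin{equation}
u_{Q_j}=f(\alpha_j)\ \text{ for } j\in\cN,\qquad s(f)=\begin{cases}0&\text{for a key block},\\ u_R&\text{otherwise}.\end{cases} \label{eq:poly}
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta$ further distinct points $\beta_1,\dots,\beta_\delta$, and let $M$ be the code with words $(s(f),(f(\alpha_j))_j,(f(\beta_l))_l)$, $f\in\mathcal{F}$. By (\ref{eq:mds}), any $e+1$ of its $n+\delta+1$ symbols form an information set. Hence any $n+\delta-e=b_0$ symbols form an information set of $M^\perp$.

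We construct a classical linear scheme for the block. Put $K=a_\delta-\delta\geq0$. Draw a uniform word $(w,(\xi_j)_j,v_1,\dots,v_\delta)$ of $M^\perp$ and independent uniform $\gamma_1,\dots,\gamma_K\in\F^m$. Set $z=(v_1,\dots,v_\delta,\gamma_1,\dots,\gamma_K)$, and assign the value $\xi_j$ to position $Q_j$. The table defines the classical secret $\mu\in\F^m$. It also records when a collection $B$ of $b$ values $\xi_j$ determines $\mu$, without and with $z$.
\[
\begin{array}{l|c|c|c}
\text{case}&\mu&B\text{ determines }\mu&(B,z)\text{ determines }\mu\\ \hline
a_0>0,\ b_\delta>0&w+\gamma_1&\text{never}&b\geq k\\
a_0=0,\ b_\delta>0&w&b\geq b_0&b\geq k\\
a_0>0,\ b_\delta=0&\gamma_1&\text{never}&\text{always}\\
a_0=0,\ b_\delta=0&v_1&b\geq b_0&\text{always}
\end{array}
\]
Here $\gamma_1$ exists when $a_0>0$, since then $K=a_0$. In the last row $\delta\geq1$, since the empty set is forbidden. The entries follow from the information set property and $b_0=k+\delta$. For the same reason, whenever $B$ or $(B,z)$ does not determine $\mu$, it is independent of $\mu$, and
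\[
H(z\mid B)=m\,r(b),\qquad\text{where } r(b)=K+\min\big(\delta,(b_0-b)^+\big).
\]

Each classical position receives $m$ linear forms in $z$. Let $\mathcal{Z}$ be the space of all linear forms in $z$. Let $\mathcal{W}$ range over the spaces of forms spanned by the coordinates of $B$ or of $(B,\mu)$, for all $B$. Choose the forms from $\mathcal{Z}$ one at a time, avoiding every proper subspace of $\mathcal{Z}$ of the form
\[
\mathcal{Z}\cap(\mathcal{W}+\text{the span of some earlier forms}).
\]
This is possible for large $q$, because the number of these subspaces is bounded independently of $q$. In any subsequence of the chosen forms, each form then raises the rank over $\mathcal{W}$ until $\mathcal{Z}$ is contained in the span. So the values $A$ of any $a$ classical positions satisfy
\[
I(\mu;A\mid B)=H(A\mid B)-H(A\mid B,\mu)=\min\big(am,H(z\mid B)\big)-\min\big(am,H(z\mid B,\mu)\big).
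\]
Since $H(z\mid B,\mu)=m\,r(b)-I(\mu;z\mid B)$, this equals $m$ if $I(\mu;z\mid B)=m$ and $a\geq r(b)$, and it equals $0$ otherwise. Therefore $(A,B)$ determines $\mu$ if $B$ does, or if $(B,z)$ does and $a\geq r(b)$. In all other cases $(A,B)$ is independent of $\mu$.

The minimal profiles that determine $\mu$ are thus $(K+i,b_0-i)$ for $0\leq i\leq\delta$, with two modifications. The first profile has its $a$-coordinate replaced by $0$ in the rows with $a_0=0$. The last has its $b$-coordinate replaced by $0$ in the rows with $b_\delta=0$. By (\ref{eq:quasi}) these are exactly the corners, so we have an ideal linear scheme for the block.

Let $V$ be the orthogonal complement of the space of all possible tuples consisting of $\mu$ and the assigned values, with $\mu$ in position $R$. A vector $u_R$ occurs in $V[D]$ exactly when $u_R\cdot\mu$ is a linear function of the values of $D$. So $V$ is a check space.

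It remains to prove (\ref{eq:poly}). When $z=0$, all classical positions have value $0$, and $\mu$ equals $0$ for a key block and $w$ otherwise. Let $u\in V$, and put $\tilde s=0$ for a key block and $\tilde s=u_R$ otherwise. Then $(\tilde s,(u_{Q_j})_j)$ is orthogonal to the code $M^\perp$ shortened at $v_1,\dots,v_\delta$. It therefore lies in the code $M$ punctured at those symbols. This gives $f$, which is unique by (\ref{eq:mds}) because $n\geq e$.
\end{proof}

\paragraph{Coding several blocks jointly:}
We now make the check spaces of different blocks satisfy (\ref{eq:orth}) together.

\begin{lemma}\label{lem:joint}
Let $\mathcal{P}$ be a set of non-core quasi-threshold blocks, each with a quantum share, and let $\cU$ be a carrier. Put $\epsilon=1$ if $\mathcal{P}$ contains a minority block and $\epsilon=0$ otherwise. The conjunction of the core blocks and the blocks in $\mathcal{P}$ has an assisted scheme with pool rate $\sum_{t\in\mathcal{P}}\nu_t$. In this scheme the classical shares have rate $2$, the shares in $Q_{\cU}$ have rate $1+\epsilon/m_{\cU}$, and the other quantum shares have rate $1$.
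\end{lemma}

\begin{proof}
Let $\cU$ lie in block $t_0$, let $m=m_{\cU}$, and let $C$ be the number of core blocks. Below, $t$ ranges over the core blocks and $\mathcal{P}$. Choose a set $\Lambda_t$ of $n_t+\nu_t=\max(n_t,2e_t)$ nonzero field elements. Assign $n_t$ of them, denoted $\alpha_j$, to the quantum shares of block $t$, and the other $\nu_t$ to the pool. For $\alpha\in\Lambda_t$ define the nonzero weights
\[
d_{t,\alpha}=\prod_{\beta\in\Lambda_t\setminus\{\alpha\}}(\alpha-\beta)^{-1},\qquad
c_{t,\alpha}=\begin{cases}-C^{-1}\alpha^{\,n_t-2e_t-1}\,d_{t,\alpha}&t\text{ core},\\ d_{t,\alpha}&t\in\mathcal{P}.\end{cases}
\]
By Lagrange interpolation, $\sum_\alpha d_{t,\alpha}p(\alpha)$ is the coefficient of $x^{|\Lambda_t|-1}$ in $p$ whenever $\deg p<|\Lambda_t|$. So for polynomials $p,p'$ of degree at most $e_t$, with coefficients $\ell,\ell'$ of $x^{e_t}$,
\begin{equation}
\sum_{\alpha\in\Lambda_t}c_{t,\alpha}\,p(\alpha)p'(\alpha)=\begin{cases}-\ell\ell'/C&\text{if } t\text{ is core},\\ 0&\text{if } t\in\mathcal{P}\text{ and }\ell=\ell'=0.\end{cases} \label{eq:lagrange}
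\end{equation}

Apply Lemma \ref{lem:block} to each block to get check spaces $V_t$. Use the plain space, except that block $t_0$ uses the staircase space when $\epsilon=1$. Let $V^0$ consist of the vectors obtained by joining one vector from each $V_t$, all with the same $R$-component $u_R$. This is a check space for the conjunction: a qualified set can realize any $u_R$ in every block, and a forbidden set forces $u_R=0$ in some block. For $u,u'\in V^0$, let $f^t,f'^t$ be their polynomial vectors in block $t$. These depend linearly on $u,u'$, so
\[
\Phi(u,u')=u_R\cdot u'_R+\sum_t\sum_{\alpha\in\Lambda_t}c_{t,\alpha}\,f^t(\alpha)\cdot f'^t(\alpha)
\]
is a bilinear form on $V^0$.

Form $V$ from $V^0$ by appending, as the pool component, the symbols $f^t(\alpha)$ at the pool points. Form $V'$ in the same way, and then multiply each symbol at a quantum share or a pool point by its weight $c_{t,\alpha}$. Both are check spaces, and the left side of (\ref{eq:orth}) is $\Phi(u,u')$. If $\epsilon=0$, then all blocks in $\mathcal{P}$ are key blocks, and (\ref{eq:poly}) and (\ref{eq:lagrange}) give $\Phi=0$. Lemma \ref{lem:css} finishes this case.

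Now let $\epsilon=1$, write $e=e_{t_0}$, and let $\Pi$ be the space of polynomials of degree less than $e+m$. Define $g(u)=f^{t_0}_1\in\Pi$. The entries of $u_R$ are coefficients of $g(u)$. So $g(u)=0$ implies $u_R=0$, and then all polynomials of $u$ in each block $t$ have degree less than $e_t$. By (\ref{eq:lagrange}), $\Phi$ vanishes on $\ker g\times\ker g$, however many minority blocks $\mathcal{P}$ contains. If $\pi$ is a linear projection of $V^0$ onto $\ker g$, then
\[
\Phi(u,u')=\Phi(u,u'-\pi u')+\Phi(u-\pi u,\pi u').
\]
Since $u-\pi u$ is a linear function of $g(u)$, there are bilinear forms $B_1$ on $V^0\times\Pi$ and $B_2$ on $\Pi\times V^0$ with
\begin{equation}
\Phi(u,u')=B_1(u,g(u'))+B_2(g(u),u'). \label{eq:split}
\end{equation}

We cancel both terms with one more coordinate in each share of $Q_{\cU}$. Consider all pairs $(u,\tau)$ and all pairs $(u',\tau')$ in $V^0\times\F^{\cU}$ that satisfy, respectively,
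\begin{equation}
\sum_{j\in\cU}\tau_j\,p(\alpha_j)=-B_1(u,p),\qquad\sum_{j\in\cU}\tau'_j\,p(\alpha_j)=-B_2(p,u')\qquad\text{for all } p\in\Pi. \label{eq:tau}
\end{equation}
Redefine $V$ and $V'$ as the spaces of vectors given by these pairs. Components outside $Q_{\cU}$ are as before. For $j\in\cU$, write $f=f^{t_0}$, $f'=f'^{t_0}$ and $c_j=c_{t_0,\alpha_j}$. The component at $Q_j$ is
\begin{align*}
\text{in } V:&\quad\big(f_1(\alpha_j),\ f_2(\alpha_j),\ \dots,\ f_m(\alpha_j),\ \tau_j\big),\\
\text{in } V':&\quad\big(c_jf'_1(\alpha_j)+\tau'_j,\ c_jf'_2(\alpha_j),\ \dots,\ c_jf'_m(\alpha_j),\ f'_1(\alpha_j)\big).
\end{align*}
The left side of (\ref{eq:orth}) is now
\[
\Phi(u,u')+\sum_{j\in\cU}\tau_jf'_1(\alpha_j)+\sum_{j\in\cU}\tau'_jf_1(\alpha_j),
\]
which is $0$ by (\ref{eq:split}) and (\ref{eq:tau}).

We verify that $V$ and $V'$ are still check spaces. For $j\in\cU$, the new component in $V$ vanishes exactly when $f(\alpha_j)=0$ and $\tau_j=0$. Likewise, the new component in $V'$ vanishes exactly when $f'(\alpha_j)=0$ and $\tau'_j=0$. So a vector of $V[D]$ or $V'[D]$ comes from a vector of $V^0[D]$, and its $R$-component is $0$ if $D$ is forbidden. If $D$ is qualified, it contains at least $|\cU|-e=e+m$ shares of $Q_{\cU}$. Evaluations at $e+m$ distinct points span the dual of $\Pi$. Hence, for any $u,u'\in V^0[D]$, the equations (\ref{eq:tau}) have solutions $\tau,\tau'$ supported on those shares, and every $R$-component occurs. Lemma \ref{lem:css} now gives the stated rates.
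\end{proof}

\paragraph{Achievability of the whole region:}
Take a tuple in $\mathcal{R}_0$ with $\Gamma\geq\Delta$. Its shortfalls $\sigma_j$ lie in $[0,1]$. Fix a carrier $\cU$. For $\theta\in[0,1)$ and non-core blocks $t$, set
\[
\mathcal{L}_t(\theta)=\{j\in\cN_t:\sigma_j>\theta\},\qquad\mathcal{P}(\theta)=\{t:|\mathcal{L}_t(\theta)|>\nu_t\}.
\]
A simple block has $\nu_t=n_t$, so it is never in $\mathcal{P}(\theta)$. Apply Lemma \ref{lem:joint} to $\mathcal{P}(\theta)$ and $\cU$, and let $\epsilon(\theta)$ be the corresponding value of $\epsilon$. All remaining blocks are ideal, so we may add each of them by Lemma \ref{lem:ops}(b) with $\mathcal{L}=\mathcal{L}_t(\theta)$. Then store the pool in $Q_{\cU}$ by Lemma \ref{lem:ops}(a).

In the resulting tuple, all classical rates are $2$. A non-core quantum share $Q_j$ has rate $1$ if $\theta<\sigma_j$ and rate at most $2$ otherwise. A core quantum share has rate $1+h(\theta)/m_{\cU}$ if it is in $Q_{\cU}$ and rate $1$ otherwise, where
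\[
h(\theta)=\sum_{t\text{ non-core}}\min\big(|\mathcal{L}_t(\theta)|,\nu_t\big)+\epsilon(\theta).
\]
Now $|\mathcal{L}_t(\theta)|\geq i$ holds exactly when $\theta<\sigma_{t,i}$, so $\int_0^1h(\theta)\,d\theta=\Delta$. Averaging over uniform $\theta$ is a finite convex combination. It gives an achievable tuple $\vec R_{\cU}$ in which each non-core $Q_j$ has rate at most $2-\sigma_j\leq R_j^Q$. The shares in $Q_{\cU}$ have rate $1+\Delta/m_{\cU}$, and the other core quantum shares have rate $1$. If $\Delta=0$, we are done.

Otherwise $\Gamma>0$, and we average over carriers. For a core block $t$ and $\eta\geq0$, set
\[
\cU_t(\eta)=\{j\in\cN_t:R_j^Q-1>\eta\},\qquad m_t(\eta)=\big(|\cU_t(\eta)|-2e_t\big)^+ .
\]
The integral $\int_0^\infty m_t(\eta)\,d\eta$ is the sum of all but the $2e_t$ largest values of $R_j^Q-1$, $j\in\cN_t$. Since $n_t-2e_t=2k_t-n_t$, the function $m_t(\eta)/\Gamma$ is a probability density on pairs $(t,\eta)$. Wherever it is positive, $\cU_t(\eta)$ is a carrier. Average the tuples $\vec R_{\cU_t(\eta)}$ with this density. A quantum share $Q_j$ in core block $t$ then has rate at most
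\[
1+\frac{\Delta}{\Gamma}\int_0^\infty\mathbf{1}\big[j\in\cU_t(\eta)\big]\,d\eta=1+\frac{\Delta}{\Gamma}\big(R_j^Q-1\big)\leq R_j^Q .
\]
The bounds on the other rates are preserved by averaging. So the given tuple lies in $\mathcal{R}^*$, which completes the proof of Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}

The quantum parts of the qualified sets are pairwise intersecting subsets of a set of size at most $2$. So some quantum share lies in all of them. Let $F$ be the set of quantum shares with this property. Make each share of $F$ a block by itself, which is a core block with $n_t=k_t=1$.

If other shares remain, they form one more block, in which $D$ is qualified when $D\cup F\in\mathcal{A}$. In this case $F$ is forbidden, since every share lies in a minimal qualified set. In an ideal classical scheme for $\mathcal{A}$, the values given to $F$ therefore have a distribution that does not depend on the secret. Conditioning on one possible outcome of these values gives an ideal scheme for the last block.

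If $F$ contains all the quantum shares, then the last block, if present, is simple with $n_t=0$. Theorem \ref{thm:main} gives $\mathcal{R}^*=\mathcal{R}_0$. Otherwise we may assume that $N_2=2$ and $F=\{Q_1\}$. Some qualified set omits $Q_2$, so $\cY$ is qualified in the last block. Also $Q_2$ lies in a minimal qualified set, so it completes a subset of $\cY$ in that block. The last block is thus simple with $\nu_t=1$, and the only additional inequality in (\ref{eq:main}) is $R_1^Q-1\geq2-R_2^Q$.

\section{Proof of Theorem \ref{thm:box}}\label{sec:box}

Suppose first that all blocks are quasi-threshold. The equality $\mathcal{R}^*=\mathcal{R}_0$ holds exactly when $(2,\dots,2,1,\dots,1)\in\mathcal{R}^*$. At this tuple, (\ref{eq:main}) reads $0\geq|\cJ|$. By Theorem \ref{thm:main}, the tuple lies in $\mathcal{R}^*$ exactly when there is a core block and only $\cJ=\emptyset$ is allowed. The latter means that there is no minority block and that $\nu_t=0$ for every key block.

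It remains to prove (\ref{eq:gap}), which excludes this tuple when some block is not quasi-threshold. We adapt the classical independent sequence argument \cite{Blundo,PS}. Suppose that the first condition in (\ref{eq:quasi}) fails. Then the block has consecutive corners $(a,b)$ and $(a+w,b')$ with $a\geq1$, $w\geq2$ and $b'<b$. It follows that
\begin{equation}
(a,b),\ (a+w,b-1)\text{ are qualified},\qquad(a-1,b),\ (a+w-1,b-1)\text{ are forbidden}. \label{eq:profiles}
\end{equation}
Let $A=\{Y_i,Q_j\}$. Choose sets $S_0\subset S_1\subset S_2$, disjoint from $A$, that contain all shares of the other blocks and have profiles $(a-1,b-1)$, $(a,b-1)$ and $(a+w-1,b-1)$ in this block. Put $D_1=S_1\setminus S_0$ and $D_2=S_2\setminus S_1$. The set $S_0\cup A$ is qualified, and $S_1\cup\{Y_i\}$ is forbidden because $w\geq2$. So (\ref{eq:jump}) and (\ref{eq:profiles}) give
\begin{align*}
I(A;D_1\mid S_0)&=I(A,R;D_1\mid S_0)\geq I(R;D_1\mid S_0,Q_j)=2\lambda_0,\\
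I(A;D_2\mid S_1)&=I(A,R;D_2\mid S_1)\geq I(R;D_2\mid S_1,Y_i)=2\lambda_0,\\
I(A;R\mid S_2)&=2\lambda_0 .
\end{align*}
Adding these and using the chain rule and (\ref{eq:dim}), we get
\[
6\lambda_0\leq I(Y_i,Q_j;D_1,D_2,R\mid S_0)\leq\lambda_i^Y+2\lambda_j^Q .
\]
The lower bound $6\lambda_0$ did not use which shares are classical. If the second condition in (\ref{eq:quasi}) fails, the same argument therefore applies with the two kinds of shares interchanged, and the upper bound is unchanged. This proves (\ref{eq:gap}).

\end{document}
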